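# Prequential Probability and Randomness for Overlapping Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper extends Dawid's prequential framework to forecasts that overlap in time. The outcomes belong to a finite set, and each forecast is a closed convex set of distributions for finitely many future outcomes. The main result is that, for every analytic event, game-theoretic upper probability equals measure-theoretic upper probability taken over randomized forecasting systems. Hence every test of such forecasts with an analytic rejection region can be carried out by betting, with an arbitrarily small loss in significance level. The proof also gives a Ville theorem, in terms of sequential tests, for every closed convex class of measures on sequences over a finite alphabet that has "finite rank", a condition much weaker than stability under pasting. The algorithmic theory behaves differently. With lower semicomputable betting strategies, the Vovk–Shen equivalence of unpredictability and typicalness already fails for binary forecasts made two steps ahead.

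## 1 Introduction

There are two ways to discredit a sequence of probability forecasts. One can bet against them and become rich. Or one can point to a pre-specified event that has happened although it is improbable under every measure that could have produced them. For a single measure, Ville [16] showed that the two methods are equally powerful.

Vovk and Shen [20] compared the two methods in Dawid's prequential framework [3], where only the forecasts actually issued are available. They proved that the resulting notions of algorithmic randomness, unpredictability and typicalness, coincide. Their Question 1 asked whether the resulting upper probabilities also coincide, and they proposed extending the theory to randomized forecasting systems. Question 1 was answered positively for analytic events in [17, 21]. Related duality and regularity theorems are due to Maitra, Purves and Sudderth [7], T'Joens and De Bock [15], and Frongillo [4].

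In the protocol of [17, 20, 21], a bet is settled in the round in which it is made. Many forecasts are not of this kind: a forecast for the day after tomorrow is still open when the next one is issued. Particular tests for such forecasts are known [2, 5], as is a law of large numbers [19]. Vovk [18] treats long-term forecasts by having the forecaster reprice all open bets in every round. To our knowledge, it has not been known whether betting remains a complete method of testing when open bets have no current price.

We prove that it does, for analytic events, finitely many possible outcomes and finite forecast horizons (Theorem 1). The same argument applies to a large family of composite hypotheses (Theorem 2). We also show that the main theorem of [20] does not survive overlap (Theorem 3). So the probabilistic and the algorithmic equivalence, both true for one-step forecasts, come apart.

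The method of [17, 21] rests on conditional upper probabilities and Lévy's zero-one law. It is not available here, because the gambler's holding is a vector and the minimum of two strategies need not be a strategy. We replace it by a regularity theorem for monotone set functions (Proposition 2), derived from Borel determinacy.

### Prequential framework for overlapping forecasts

Fix a finite set $Y$ of outcomes, and put $\Omega:=Y^\infty$. A *forecast* is a nonempty closed convex set $F$ of probability distributions on $Y^m$, for some *horizon* $m\ge1$. It asserts that the distribution of the next $m$ outcomes lies in $F$. Let $\mathbf F$ be the set of all forecasts. The *prequential space* is
$$\Pi:=(\mathbf F\times Y)^\infty .$$
Its elements $\pi=(F_1,y_1,F_2,y_2,\dots)$ are *records*. The horizons need not be bounded, and the forecaster is never obliged to repeat, revise or complete a forecast.

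We write $O$ for the vacuous forecast, consisting of all distributions on $Y$. When $Y=\{0,1\}$, we write $H$ for the forecast of horizon 2 saying only that the second of the next two outcomes equals 1 with probability $1/2$.

Sections 2 and 3 define the two upper probabilities. Section 4 states the results, Sections 5 and 6 prove them, and Section 7 lists open problems.

### Some other notation

A *sequence space* is a product $X=\Sigma_1\times\Sigma_2\times\cdots$ of nonempty discrete spaces. Both $\Omega$ and $\Pi=\mathbf F\times Y\times\mathbf F\times\cdots$ are examples. A *node* is a finite initial segment, $\Box$ is the empty node, and $\pi^n$ consists of the first $n$ coordinates of $\pi$. The *cylinder* $\Gamma_s$ is the set of sequences extending $s$, and the *children* of $s$ are its extensions by one coordinate. For a set $T$ of children of $s$, let $E[s,T]$ be $E$ with the cylinders of all other children of $s$ removed.

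Let $\mathcal A$ be the algebra of events depending on finitely many coordinates. A closed set $K$ is compact if and only if it meets finitely many cylinders of each length. We write $K_N$ for the union of the cylinders of length $N$ that meet $K$.

An event is *analytic* if it is the projection of a closed subset of $X\times\mathbb N^\infty$. This covers all Borel events, and all events that are analytic for a product of Polish topologies on the factors. All measures in this paper have compact support, so analytic events are measurable for their completions.

For a node $s$ of $\Pi$, let $\Omega_s$ be the set of $\omega\in\Omega$ that begin with the outcomes recorded in $s$. If $sF$ is a child of $s$, a probability measure on $\Omega_s$ *agrees with* $F$ if its marginal on the next $m$ outcomes is in $F$, where $m$ is the horizon of $F$.

## 2 Game-theoretic probability

A gambler with open bets holds a contingent payoff. A *position* at a node $s$ of $\Pi$ is a function $\Omega_s\to[0,\infty]$ depending on finitely many outcomes.

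**Definition 1.** A *superfarthingale* is a family $V$ of positions $V_s$, one at each node, with the following properties.

- The initial position $V_\Box$ is a constant.
- For an outcome $y$, the position $V_{sy}$ is the restriction of $V_s$ to $\Omega_{sy}$.
- For a forecast $F$ and every probability measure $\mu$ on $\Omega_s$ that agrees with $F$,
$$\int V_{sF}\,d\mu\le\int V_s\,d\mu .\tag{1}$$

For finite positions, (1) says that the new bet $V_{sF}-V_s$ is at best fair according to the forecast just issued. Bets cannot be placed against earlier forecasts. As in [20], infinite values are allowed, and no measurability in the forecasts is required.

The *capital* of $V$ at $s$ is $\min V_s$, the amount guaranteed however the open bets turn out. We say that $V$ *succeeds* on $\pi$ if $\min V_{\pi^n}\ge1$ for some $n$. We can always *stop* $V$ at the first success by making no further bets. The *game-theoretic upper probability* of $E\subseteq\Pi$ is
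$$\overline{\mathbb P}(E):=\inf\{V_\Box \mid V\text{ succeeds on every }\pi\in E\}.$$

## 3 Measure-theoretic probability

A finite measure $Q$ on $\Pi$ *obeys* a node $sF$ if either $Q(\Gamma_{sF})=0$ or the conditional distribution of the outcomes given $\Gamma_{sF}$ agrees with $F$.

**Definition 2.** A *randomized forecasting system*, or briefly a *model*, is a probability measure on $\Pi$ that obeys every node ending in a forecast.

Under a model each forecast is correct given everything recorded so far. Compactness of the support means that the forecaster randomizes among finitely many forecasts in each round.

For any nonempty class $\mathcal M$ of probability measures on a sequence space, put
$$\mathbb P^*(E):=\sup_{Q\in\mathcal M}Q(E),\qquad \mathbb P^\circ(E):=\inf\{\mathbb P^*(U)\mid U\supseteq E,\ U\text{ open}\}.$$
The first is defined for analytic $E$ and is the *measure-theoretic upper probability*. The second is defined for all $E$. It is the infimum of the levels of sequential tests that reject $\mathcal M$ in finite time on all of $E$. On $\Pi$ we always take $\mathcal M$ to be the class of all models, which is convex.

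**Lemma 1 (Ville's inequality).** $\mathbb P^\circ(E)\le\overline{\mathbb P}(E)$ for all $E\subseteq\Pi$.

*Proof.* Let $V$ be stopped at its first success, let $U$ be the open set on which it succeeds, and let $Q$ be a model. Put $Z_n(\pi):=V_{\pi^n}(\omega)$, where $\omega$ is the sequence of outcomes in $\pi$. By Definitions 1 and 2, $\int Z_n\,dQ$ does not increase with $n$. Since $\liminf Z_n\ge1$ on $U$, Fatou's lemma gives $Q(U)\le V_\Box$. □

The property of models that drives the proof is the following.

**Definition 3.** A convex class $\mathcal M$ has *finite rank* if for each node $s$ there are finitely many bounded Borel functions $f_1,\dots,f_d$ with this property: whenever $Q,Q'\in\mathcal M$ satisfy
$$\int_{\Gamma_s}f_i\,dQ=\int_{\Gamma_s}f_i\,dQ',\qquad i=1,\dots,d,$$
the measure equal to $Q'$ on $\Gamma_s$ and to $Q$ elsewhere belongs to $\mathcal M$.

The number $d$ may grow arbitrarily fast with $s$. Classes that are stable under pasting (called fork-convex in [11]) have $d=1$ and $f_1=1$.

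For a node $s$ of $\Pi$, let $m(s)$ be the least number such that all forecasts in $s$ concern only the first $m(s)$ outcomes. Let $S_s$ be the finite set of elements of $Y^{m(s)}$ that begin with the outcomes recorded in $s$. The *marginal* of a measure on $\Gamma_s$ is its image on $S_s$.

A *continuation* from $s$ is a finite measure on $\Gamma_s$ obeying all nodes that end in a forecast and properly extend $s$. The continuations form a convex cone, which contains the restriction of every model to $\Gamma_s$. Every measure on $S_s$ is the marginal of a continuation, since all later forecasts can be vacuous.

**Lemma 2.** If the restriction of a model to $\Gamma_s$ is replaced by a continuation from $s$ with the same marginal, the result is a model. In particular, the class of models has finite rank.

*Proof.* The conditions at $s$ and its prefixes involve the restriction only through its marginal. Those at proper extensions of $s$ hold for the continuation. The others are unaffected. For finite rank, take as $f_i$ the indicators of the points of $S_s$. □

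## 4 Main results

**Theorem 1.** For every analytic event $E\subseteq\Pi$,
$$\overline{\mathbb P}(E)=\mathbb P^*(E).$$

**Corollary 1.** An analytic event $E\subseteq\Pi$ is null under every model if and only if some superfarthingale with finite initial value has capital tending to infinity on every record in $E$.

The next theorem concerns a fixed statistical hypothesis.

**Theorem 2.** Let $Y$ be finite, and let $\mathcal M$ be a nonempty, weakly closed, convex class of probability measures on $Y^\infty$ that has finite rank. Then $\mathbb P^\circ(E)=\mathbb P^*(E)$ for every analytic $E$.

For example, attach to each node $s$ finitely many continuous functions $g$ vanishing outside $\Gamma_s$, and let $\mathcal M$ consist of the $Q$ with $\int g\,dQ\le0$ for all these functions. If nonempty, this class satisfies the hypotheses: in Definition 3 take the constant 1 and the functions attached to proper prefixes of $s$. This covers hypotheses about multi-step forecasts and about forecasts of discounted sums.

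In the setting of Theorem 2, $\mathbb P^\circ$ is the outer measure of Ruf, Larsson, Koolen and Ramdas [13], whose null sets are exactly the sets on which an e-process can diverge. In general it can exceed $\mathbb P^*$. Theorem 2 identifies the two on analytic events.

For the algorithmic result let $Y=\{0,1\}$, and consider only the nodes and records whose forecasts are $H$ or $O$. Call $V$ *lower semicomputable* if $(s,\omega)\mapsto V_s(\omega)$ is lower semicomputable on these nodes. Following [20], call a record *unpredictable* if the capital of every such $V$ with $V_\Box<\infty$ is bounded along it.

Call a record *atypical* if it belongs to $\bigcap_nG_n$, where the $G_n$ are uniformly recursively enumerable unions of cylinders and $\mathbb P^*(G_n)\le2^{-n}$. An atypical record is not Martin-Löf random for any model, with or without an oracle.

**Theorem 3.** Some record with the periodic forecasts $H,H,O,O,H,H,O,O,\dots$ is both unpredictable and atypical.

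*Remark 1.* Theorem 1 extends the theorem of [17, 21]. On records in which every forecast is a single distribution of horizon 1, the numbers $\max V_s$ form a superfarthingale in the sense of [20]. Randomization then adds nothing, since the forecaster's random choices can all be made in advance.

With overlap, randomization is indispensable. Let $E$ say that $F_1=H$, that $y_1=0$, and that $F_2$ declares one value of $y_2$ certain. A model that tosses a coin to choose $F_2$ gives $E$ probability 1. If the forecasts are functions of the past outcomes, $E$ has probability at most $1/2$.

*Remark 2.* Ordinary test supermartingales cannot replace Definition 1. Suppose all forecasts are $H$. We obtain a model by making one chosen outcome equal to its predecessor, or opposite to it, and all others independent and fair. The first outcome can also be made constant. So after any history, either outcome is certain under some model. A process that is a supermartingale under all these models can never increase. See [2, 5] for this difficulty.

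*Remark 3.* Finite rank cannot be dropped from Theorem 2, as a standard diagonal argument shows. Write $\omega\in\{0,1\}^\infty$ as the pair $(z,x)$ of its odd and even parts. Let $\mathcal M$ be the closed convex class under which $x$ is uniformly distributed and independent of $z$.

Let $(U_z)$ be a parametrization of all open sets such that $\{(z,\omega)\mid\omega\in U_z\}$ is open. Let $f(z)$ be the lexicographically least $x$ with $(z,x)\notin U_z$, or $00\ldots$ if there is none. The graph $E$ of $f$ is Borel, and $\mathbb P^*(E)=0$. If $E\subseteq U_z$, then $U_z$ contains $(z,x)$ for all $x$. Hence $\mathbb P^\circ(E)=1$.

## 5 Proof of Theorems 1 and 2 and Corollary 1

We use the following theorem of Martin.

**Proposition 1 ([8]; [6], Theorem 20.5).** Consider a two-player game of perfect information with arbitrary sets of moves. If the winning set is Borel in the product of the discrete topologies, one of the players has a winning strategy.

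We allow games in which a player with no legal move loses; they reduce to the usual ones by adding dummy moves.

### Regularity of monotone set functions

Let $X$ be a sequence space and let $v:\mathcal A\to[0,1]$ be monotone. For $A,C\in\mathcal A$ put
$$v_s(A\mid C):=v\bigl((A\cap\Gamma_s)\cup(C\setminus\Gamma_s)\bigr).$$
Consider two conditions, each required for all nodes $s$ and all $\delta>0$.

**(R1)** There is a finite $\mathcal C\subseteq\mathcal A$ such that every $C\in\mathcal A$ has a $C'\in\mathcal C$ with $|v_s(A\mid C)-v_s(A\mid C')|\le\delta$ for all $A\in\mathcal A$.

**(R2)** There is $k\ge1$ such that every $A\in\mathcal A$ has a set $T$ of at most $k$ children of $s$ with $v(A[s,T])\ge v(A)-\delta$.

Condition (R2) is automatic at a node with finitely many children.

**Proposition 2.** Suppose $v$ satisfies (R1) and (R2). Let $E\subseteq X$ be Borel, $r\in\mathbb R$ and $\epsilon>0$. Then at least one of the following holds.

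(i) There is a compact $K\subseteq E$ such that $v(A)\ge r$ for all $A\in\mathcal A$ containing $K$.

(ii) There is an open $U\supseteq E$ such that $v(A)<r+\epsilon$ for all $A\in\mathcal A$ contained in $U$.

The proof uses a game of claims and challenges, an idea taken from Martin's work on Blackwell games [9]. Passing from an auxiliary game to the original problem through compact sets is also a step in Shmaya's treatment of delayed monitoring [14]. The additional ingredient here is that a claim about a cylinder specifies what happens outside it.

Put $\delta_\Box:=\epsilon$. Given $\delta_s$, take $k_s$ from (R2) with $\delta=\delta_s/2$, and put $\delta_t:=\delta_s/(8k_s)$ for each child $t$ of $s$. Take $\mathcal C_t$ from (R1) at $t$ with $\delta=\delta_t$.

The only *claim* at $\Box$ is $(\Box,\emptyset,r)$. A *claim* at $t\ne\Box$ is a triple $(t,C,a)$, where $C\in\mathcal C_t$ and $a$ is an integer multiple of $\delta_t$ with
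$$-2\delta_t\le a\le v_t(X\mid C).\tag{2}$$
There are finitely many claims at each node.

An event $A\in\mathcal A$ *satisfies* the claim $(s,C,a)$ if $v_s(A\mid C)\ge a$. It satisfies the claim *amply* if $v_s(A\mid C)\ge a+\delta_s$. A *justification* of a claim at $s$ is a finite set of claims at children of $s$ such that every event in $\mathcal A$ satisfying all of them satisfies the given claim.

**Lemma 3.** If $A$ amply satisfies a claim, then the claim has a justification all of whose members are amply satisfied by $A$.

*Proof.* Let the claim be $(s,C,a)$, and put $D:=(A\cap\Gamma_s)\cup(C\setminus\Gamma_s)$. By (R2) there is a set $T$ of at most $k_s$ children with
$$v(D[s,T])\ge a+\delta_s/2 .$$
For each $t\in T$ and $C'\in\mathcal C_t$, form $(t,C',a')$, where $a'$ is the largest multiple of $\delta_t$ not exceeding $v_t(A\mid C')-\delta_t$. These triples are claims, and $A$ satisfies them amply.

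Suppose $B$ satisfies all of them. Then $v_t(B\mid C')\ge v_t(A\mid C')-2\delta_t$ for $t\in T$ and $C'\in\mathcal C_t$. By (R1),
$$v_t(B\mid C'')\ge v_t(A\mid C'')-4\delta_t\qquad\text{for all }C''\in\mathcal A .$$
Starting from $D[s,T]$, replace $A\cap\Gamma_t$ by $B\cap\Gamma_t$ for one $t\in T$ after another. Each replacement lowers $v$ by at most $4\delta_t$, so the total loss is at most $\delta_s/2$. The final event is contained in $(B\cap\Gamma_s)\cup(C\setminus\Gamma_s)$. Hence $v_s(B\mid C)\ge a$. □

*Proof of Proposition 2.* The game starts with the claim at $\Box$. In each round Prover names a justification of the current claim, and Challenger picks one of its members as the next claim. A player who cannot move loses. The nodes of the claims in an infinite play trace a point of $X$, and Prover wins if this point is in $E$. The point depends continuously on the play, so Proposition 1 applies. Below, a *partial play* consists of finitely many complete rounds.

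*Suppose Prover has a winning strategy.* The partial plays consistent with it form a finitely branching tree. The points traced by its infinite branches form a compact set $K\subseteq E$.

Let $A\supseteq K$ depend on the first $N$ coordinates. By König's lemma there is $M>N$ such that the first $N$ rounds of every $M$-round partial play in the tree lie on an infinite branch. The last claim of such a partial play is therefore at a node $t$ with $\Gamma_t\subseteq A$, and $A$ satisfies it by (2). Going back through the justifications, we see that $A$ satisfies every claim in the tree up to round $M$. In particular $v(A)\ge r$, so (i) holds.

*Suppose Challenger has a winning strategy.* We select partial plays recursively, beginning with the empty one. Given a selected partial play, consider each claim that the strategy picks in reply to at least one legal move of Prover. Fix one such move for that claim, and select the resulting partial play. By induction, only finitely many selected partial plays end at any given node.

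Let $U$ be the union of the cylinders of the nodes at which no selected partial play ends. If $\pi\notin U$, König's lemma gives an infinite play that follows the strategy and traces $\pi$, so $\pi\notin E$. Thus $U$ is an open superset of $E$.

Suppose $A\in\mathcal A$ satisfies $A\subseteq U$ and $v(A)\ge r+\epsilon$. Then $A$ amply satisfies the initial claim. Whenever it amply satisfies the last claim of a selected partial play, Prover may name the justification from Lemma 3. Challenger's strategy is winning, so it has a reply. Hence some selected extension by one round again ends in an amply satisfied claim.

We obtain an infinite play tracing a point $\pi\notin U$. As $\pi\notin A$, the play contains a claim at a node $t$ with $A\cap\Gamma_t=\emptyset$. Since $A$ satisfies this claim, every event in $\mathcal A$ does, by monotonicity. Prover could therefore have won by naming the empty justification. This contradiction proves (ii). □

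### Classes of finite rank

**Lemma 4.** If $\mathcal M$ has finite rank, the restriction $v$ of $\mathbb P^*$ to $\mathcal A$ satisfies (R1).

*Proof.* Fix $s$ and $\delta\in(0,1)$. Let $\tau(Q)\in\mathbb R^d$ be the vector of integrals in Definition 3. The set $D:=\tau(\mathcal M)$ is bounded and convex. For $z\in D$ put
$$h_A(z):=\sup_{\tau(Q)=z}Q(A\cap\Gamma_s),\qquad g_C(z):=\sup_{\tau(Q)=z}Q(C\setminus\Gamma_s).$$
These are concave functions from $D$ to $[0,1]$. Definition 3 gives
$$v_s(A\mid C)=\sup_D\,(h_A+g_C).$$

Take $z_0$ in the relative interior of $D$, and put $D':=(1-\delta)D+\delta z_0$. By concavity, restricting the supremum to $D'$ lowers it by at most $\delta$. The closure of $D'$ is a compact subset of the relative interior of $D$. Hence all concave functions from $D$ to $[0,1]$ have a common Lipschitz constant on $D'$ ([12], Theorem 10.6).

By the Arzelà–Ascoli theorem, finitely many of the $g_C$ approximate all the others to within $\delta$ on $D'$. This proves (R1) with $2\delta$ in place of $\delta$. □

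**Proposition 3.** Let $\mathcal M$ have finite rank, and suppose that:

(a) the restriction of $\mathbb P^*$ to $\mathcal A$ satisfies (R2);

(b) $\mathbb P^*(K)=\inf_N\mathbb P^*(K_N)$ for every compact $K$;

(c) for every $E\subseteq X$ and every node $s$, there is a countable set $T$ of children with $\mathbb P^\circ(E[s,T])=\mathbb P^\circ(E)$.

Then $\mathbb P^\circ(E)=\mathbb P^*(E)$ for every analytic $E$.

*Proof.* The inequality $\ge$ is clear.

*Borel events.* Apply Proposition 2 with $r>\mathbb P^*(E)$. Alternative (i) is excluded by (b). Every open set is an increasing union of a sequence of events in $\mathcal A$, so (ii) gives $\mathbb P^\circ(E)\le r+\epsilon$. Hence $\mathbb P^\circ(E)=\mathbb P^*(E)$.

*Continuity from below.* Let $E_1\subseteq E_2\subseteq\cdots$ be arbitrary events. Each $E_n$ is contained in a countable intersection $B_n$ of open sets with the same value of $\mathbb P^\circ$. Replacing $B_n$ by $\bigcap_{j\ge n}B_j$, we may assume that the $B_n$ increase. The Borel case then gives
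$$\mathbb P^\circ\Bigl(\bigcup_nE_n\Bigr)\le\mathbb P^*\Bigl(\bigcup_nB_n\Bigr)=\sup_n\mathbb P^*(B_n)=\sup_n\mathbb P^\circ(E_n).\tag{3}$$

*Analytic events.* We adapt Choquet's capacitability argument ([6], Theorem 30.13). Let $E$ be the projection of a closed set $D_0\subseteq X\times\mathbb N^\infty$, and let $r<\mathbb P^\circ(E)$. We construct closed sets $D_0\supseteq D_1\supseteq\cdots$ whose projections have $\mathbb P^\circ>r$, such that the first $n$ coordinates of both components take finitely many values on $D_n$.

The projection of $D_{n-1}$ passes through finitely many nodes of length $n-1$. At each of them in turn, keep only finitely many children; by (c) and (3) this can be done with $\mathbb P^\circ$ staying above $r$. Then use (3) to bound the $n$th coordinate of the second component. This defines $D_n$.

The set $\bigcap_nD_n$ is compact, and so is its projection $K\subseteq E$. Any open $U\supseteq K$ contains the projection of some $D_n$. Otherwise we could choose a point of each $D_n$ projecting outside $U$, and a diagonal subsequence would converge to a point of $\bigcap_nD_n$ projecting outside $U$. Therefore
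$$\mathbb P^*(E)\ge\mathbb P^*(K)=\mathbb P^\circ(K)\ge r.\qquad\square$$

### Theorem 2

Conditions (a) and (c) are trivial for a finite alphabet. For (b), choose $Q_N\in\mathcal M$ with $Q_N(K_N)\ge\mathbb P^*(K_N)-1/N$, and let $Q\in\mathcal M$ be a weak limit of a subsequence. The sets $K_N$ are clopen and decrease to $K$. Hence $Q(K_N)\ge\inf_j\mathbb P^*(K_j)$ for every $N$, and the same bound holds for $Q(K)$. Proposition 3 now applies. □

### Theorem 1

We first turn sequential tests into betting strategies.

**Lemma 5.** For every open $U\subseteq\Pi$ there is a superfarthingale $V$ with $V_\Box=\mathbb P^*(U)$ that succeeds on $U$, and such that each $V_s$ depends only on the first $m(s)$ outcomes. Consequently $\overline{\mathbb P}=\mathbb P^\circ$ on all subsets of $\Pi$.

*Proof.* We construct functions $V_s:S_s\to[0,\infty]$ so that
$$\int V_s\,dR\ge R(U)\quad\text{for every continuation }R\text{ from }s.\tag{4}$$
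At $\Box$ this holds with $V_\Box=\mathbb P^*(U)$. It is preserved when an outcome $y$ is appended, because a continuation from $sy$ is a continuation from $s$.

Now let $t=sF$. For a probability distribution $\mu$ on $S_t$, let $h(\mu)$ be the supremum of $R(U)$ over the continuations $R$ from $t$ with marginal $\mu$. The function $h$ is concave and takes values in $[0,1]$. If $\mu$ agrees with $F$, these $R$ are also continuations from $s$, so $h(\mu)\le\int V_s\,d\mu$.

Lemma 6 in Appendix A gives $V_t:S_t\to[0,\infty]$ that satisfies (1) and has $\int V_t\,d\mu\ge h(\mu)$ for all $\mu$. The latter is (4) at $t$.

If $\Gamma_s\subseteq U$, apply (4) to continuations whose marginals are point masses. This gives $\min V_s\ge1$, so $V$ succeeds on $U$. The last assertion follows using Lemma 1. □

By Lemmas 2 and 5, it remains to check the conditions of Proposition 3 for the class of models.

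*Condition (a).* Only nodes $s$ whose children end in forecasts need attention. Let $A\in\mathcal A$, and let $Q$ be a model with $Q(A)\ge\mathbb P^*(A)-\delta$. Finitely many children $t$ have positive probability. Associate with each of them the vector in $\mathbb R^{|S_s|+1}$ formed by $Q(A\cap\Gamma_t)$ and the image of $Q|_{\Gamma_t}$ on $S_s$.

By Carathéodory's theorem for cones, the sum of these vectors is a non-negative combination of at most $|S_s|+1$ of them. The same combination of the measures $Q|_{\Gamma_t}$ is a continuation from $s$. By Lemma 2 we may substitute it for $Q|_{\Gamma_s}$. The new model gives $A$ the same probability and charges at most $|S_s|+1$ children of $s$.

*Condition (b).* Let $K$ be compact and nonempty. Define a continuous map $\Psi:\Pi\to\Pi$ as follows. It fixes the records in $K$. For any other $\pi$, take the least $n$ such that $\Gamma_{\pi^n}$ misses $K$, and replace by $O$ all forecasts in coordinates $n,n+1,\dots$. The range of $\Psi$ lies in a compact set $L$, and $\Psi(K_N)\subseteq K_N$.

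The image of a model under $\Psi$ is a model. Indeed, nodes ending in $O$ are always obeyed. If $t$ ends in another forecast and $\Gamma_t$ meets the range of $\Psi$, then $\Psi^{-1}(\Gamma_t)=\Gamma_t$, and $\Psi$ does not change outcomes.

So $\mathbb P^*(K_N)$ can be computed using only models supported by $L$. These form a weakly compact set: obeying $sF$ means that a vector of probabilities of clopen events lies in the closed cone generated by $F$. The limiting argument in the proof of Theorem 2 now gives (b).

*Condition (c).* Fix $E$ and a node $s$ whose children end in forecasts. Say that a position at $s$ *handles* a child $t$ if the gambler, holding this position, can continue according to Definition 1 so as to reach capital at least 1, at $t$ or later, on every record in $E\cap\Gamma_t$. Increasing a position preserves this property.

There are countably many positions at $s$ with values in $\mathbb Q\cup\{\infty\}$. For each of them that fails to handle some child, put one such child into $T$.

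Let $V$ succeed on $E[s,T]$, and stop it at its first success. Then $V_s$ handles every child in $T$. Choose a position $W$ with values in $\mathbb Q\cup\{\infty\}$ and $V_s\le W\le V_s+\epsilon$. It handles every child in $T$, and hence every child, by the choice of $T$. So $V+\epsilon$ can be modified after $s$ to succeed on all of $E$. Thus $\overline{\mathbb P}(E)=\overline{\mathbb P}(E[s,T])$, which is (c) by Lemma 5.

This completes the proof of Theorem 1. □

### Corollary 1

If $\mathbb P^*(E)=0$, Theorem 1 and Lemma 5 give open sets $U_j\supseteq E$ with $\mathbb P^*(U_j)\le2^{-j}$. Stop the corresponding superfarthingales from Lemma 5 at their first success, and add them. At $s$ all the summands depend only on the first $m(s)$ outcomes, so the sum is a superfarthingale. Its initial value is at most 1, and its capital tends to infinity on $E$. The converse follows from Lemma 1 by scaling. □

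## 6 Proof of Theorem 3

The gambler must bet on one coin before the bet on a second coin is offered. Our test waits for a lower bound on the first bet and then decides which coin to examine. This idea comes from Muchnik's argument on splitting supermartingales [1, 10].

### Inequalities for one block

Divide the rounds into *blocks* of four, with forecasts $H,H,O,O$ and outcomes $u,a,b,z$. The first forecast says that $a$ is fair. The second, issued after $u$ and before $a$, says that $b$ is fair. The bits $u$ and $z$ are unconstrained. Identify a word $x$ made of whole blocks with the corresponding node.

For a superfarthingale $V$, put $c(x):=\max V_x$. Let $k_a(x)$ be the maximum of $V_{xH}$ over the outcome sequences whose next block has second bit $a$. Then
$$k_0(x)+k_1(x)\le2c(x),\tag{5}$$
$$c(x\,ua0z)+c(x\,ua'1z')\le k_a(x)+k_{a'}(x)\tag{6}$$
for all bits $u,a,a',z,z'$.

To obtain (5), apply (1) at the first $H$ to the uniform measure on two sequences attaining the maxima on the left. To obtain (6), do the same at the second $H$, noting that positions cannot increase at a forecast $O$. Together, (5) and (6) show that $c$ at most doubles over a block. Inside the block following $x$, all positions are at most $4c(x)$.

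If $V$ is lower semicomputable, so are $c,k_0,k_1$. Fix an effective enumeration $(c^e,k^e_0,k^e_1)$, $e=1,2,\dots$, of all triples of non-negative lower semicomputable functions on words. Call $e$ *valid* if its triple satisfies (5), (6) and $c^e(\Box)\le1$. For valid $e$ we have $c^e(x)\le2^n$ on words of $n$ blocks. It suffices to find an atypical record along which $c^e$ is bounded for every valid $e$.

### The test

For a word $x$ with blocks $u_ia_ib_iz_i$, $i=1,\dots,n$, put $j:=z_1+\dots+z_n$ and
$$d(x):=0.79^{\,j}\,1.32^{\,n-j},\qquad \bigl(c^{(x)},k_0^{(x)},k_1^{(x)}\bigr):=\sum_{e=1}^n\frac{u_e}{100\cdot4^e}\,(c^e,k^e_0,k^e_1).$$
Write $\beta:=1-d(x)$ and $\eta:=d(x)/15$.

We *mark* at $x$ at most two values of the pair $ab$. The pair $00$ is always marked. Approximating from below, we wait for one of the inequalities
$$k_0^{(x)}(x)>\beta+\eta,\qquad k_1^{(x)}(x)>\beta-3\eta\tag{7}$$
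to be confirmed. We mark $10$ if the left one is confirmed first, and $01$ if the right one is. Thus the marks are recursively enumerable, and the pairs marked at $x$ either all have $a=0$ or all have $b=0$.

Let $G_n$ be the union of the cylinders of the words with $n$ blocks in which at least $0.54n$ of the pairs $a_ib_i$ are marked at the preceding word. Under any model, the conditional probability that the next block has the prescribed forecasts and a marked pair is at most $1/2$. The Hoeffding–Azuma inequality gives
$$\mathbb P^*(G_n)\le\exp\bigl(-2(0.04)^2n\bigr).$$
Passing to a computable subsequence, we see that every record in $\bigcap_nG_n$ is atypical.

### The record

Put $u_e:=1$ if $e$ is valid and $u_e:=0$ otherwise. We choose the other bits block by block, with $z_i=1$ only when $a_ib_i$ is marked, so that
$$c^{(x)}(x)\le1-d(x)\tag{8}$$
for every initial word $x$. For the empty word both sides are zero.

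Suppose (8) holds for a word $x$ of $n$ blocks. The triple indexed by $(x)$ is a non-negative combination of valid triples, so it satisfies (5) and (6). Abbreviate $k_a:=k_a^{(x)}(x)$ and $c_{abz}:=c^{(x)}(x\,u_{n+1}abz)$. We claim that at least one of two choices is available:

- a pair $ab$ with $c_{ab0}\le\beta-5\eta$;
- a marked pair $ab$ with $c_{ab1}\le\beta+3\eta$.

Suppose neither is. By (6),
$$k_0+k_1\ge c_{001}+c_{110}>2\beta-2\eta .$$
So one of the inequalities (7) is true, and a second pair is marked. If it is $10$, then
$$k_0>\beta+\eta\quad\text{and}\quad 2k_1\ge c_{101}+c_{110}>2\beta-2\eta .$$
If it is $01$, then
$$k_1>\beta-3\eta\quad\text{and}\quad 2k_0\ge c_{001}+c_{011}>2\beta+6\eta .$$
In both cases $k_0+k_1>2\beta$, contradicting (5) and (8).

Extend $x$ to $x'$ by an available choice. Then $c^{(x)}(x')$ is at most $1-\frac43d(x)$ if $z=0$, and at most $1-\frac45d(x)$ if $z=1$. The new summand in $c^{(x')}(x')$ is at most $2^{-n-1}/100\le d(x)/100$. Hence (8) holds for $x'$.

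Along the resulting record, (8) gives $c^e\le100\cdot4^e$ from block $e$ onwards, for every valid $e$. So the record is unpredictable. Since the left side of (8) is non-negative, we also have $d(x)\le1$ throughout. This means that
$$\frac jn\ge\frac{\ln1.32}{\ln1.32-\ln0.79}>0.54 .$$
So the record belongs to every $G_n$ and is atypical. □

## 7 Conclusion

We end with three questions that the results leave open.

### Upper expectations

Theorem 1 concerns events, for which the gambler can stop as soon as the target is guaranteed. Hedging a real-valued payoff may require open bets forever. Is there a way of valuing open bets under which the two upper expectations agree for all bounded Borel payoffs?

### Infinite outcome spaces

When $Y$ is infinite, the marginal of the open outcomes is infinite-dimensional, and Lemma 4 no longer applies. Remark 3 shows that Theorem 2 needs some restriction of this kind. We do not know whether Theorem 1 holds for real-valued outcomes.

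### Effective betting

By Corollary 1, some superfarthingale becomes infinitely rich on the set $\bigcap_nG_n$ of Section 6, and the proof of Theorem 3 shows that it cannot be lower semicomputable. It would be interesting to find a natural class of effective strategies that characterizes typicalness for overlapping forecasts.

## A A separation lemma

The following form of the sandwich theorem allows infinite values. We write $\mu(W):=\int W\,d\mu$, with $0\cdot\infty=0$, and $\Delta(S)$ for the set of probability distributions on $S$.

**Lemma 6.** Let $S$ be finite, $F\subseteq\Delta(S)$ convex, and $h:\Delta(S)\to[0,1]$ concave. Suppose $W:S\to[0,\infty]$ satisfies $h(\mu)\le\mu(W)$ for all $\mu\in F$. Then there is $W':S\to[0,\infty]$ such that $h(\mu)\le\mu(W')$ for all $\mu\in\Delta(S)$, and $\mu(W')\le\mu(W)$ for all $\mu\in F$.

*Proof.* Put $F':=\{\mu\in F\mid\mu(W)<\infty\}$. If $F'$ is empty, take $W':=\infty$. Otherwise let $S'$ be the union of the supports of the members of $F'$, and put $W':=\infty$ outside $S'$. Since $F'$ is convex, it contains a point $\mu_0$ in the relative interior of $\Delta(S')$.

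The sets
$$\{(\mu,a)\mid\mu\in\Delta(S'),\ a<h(\mu)\}\qquad\text{and}\qquad\{(\mu,\mu(W))\mid\mu\in F'\}$$
are disjoint convex subsets of $\operatorname{aff}\Delta(S')\times\mathbb R$. So some non-constant affine function $\lambda(\mu)+\kappa a$ on this space is non-positive on the first and non-negative on the second.

Letting $a\to-\infty$ shows that $\kappa\ge0$. If $\kappa=0$, then $\lambda\le0$ on $\Delta(S')$ and $\lambda(\mu_0)\ge0$, which forces $\lambda=0$. This is impossible, so $\kappa>0$.

Define $W'$ on $S'$ by $\mu(W')=-\lambda(\mu)/\kappa$. Then $h(\mu)\le\mu(W')$ on $\Delta(S')$, so in particular $W'\ge0$. Also $\mu(W')\le\mu(W)$ on $F'$. In all remaining cases the right side of the required inequality is infinite. □
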